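# A Sharp Noise Threshold for the Mixing of the Stochastic Accelerated Primal-Dual Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the stochastic accelerated primal-dual (SAPD) algorithm with constant stepsize $\tau$ and additive gradient noise of size $\delta$. The objective is $L$-smooth and $\mu$-strongly convex-strongly concave, and has a $\rho$-Lipschitz Hessian. The iterates are known to reach a neighborhood of the saddle point at an accelerated rate. We ask whether their distribution forgets the initialization equally fast. For isotropic Gaussian noise, the answer changes at a noise level of order

$$\delta_c=\frac{\mu}{\rho\tau}\max\Big\{1,\sqrt{\mu/(\tau L^2)}\Big\}.$$

Below this level, SAPD converges to a unique stationary distribution at the dimension-free Wasserstein rate $e^{-c\tau\mu k}$, for stepsizes up to order $1/L$. Above it, the mixing time can be exponential in the dimension, and removing the noise from two coordinates can produce several stationary distributions with different means. This happens for arbitrarily small stepsizes, including those for which simultaneous gradient descent ascent is a contraction. The cause is the alternation of the primal and dual updates.

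## 1 Introduction

Robust training, fair classification and constrained learning lead to saddle point problems

$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}f(x,y).\tag{1}$$

We consider the smooth, strongly convex-strongly concave (SCSC) case with additive gradient noise, such as the Gaussian noise injected for privacy. The SAPD method of Zhang, Aybat and Gürbüzbalaban [14], which extends [7], alternates primal and dual steps and uses momentum in the dual step. It reaches a neighborhood of the solution in a number of iterations linear in the condition number $\kappa$. Simultaneous stochastic gradient descent ascent (SGDA) needs order $\kappa^2$.

Can, Gürbüzbalaban and Aybat [5] view SAPD as a Markov chain and apply Richardson-Romberg extrapolation to its stationary mean. This requires the stationary distribution to be unique and to be reached in reasonable time. Their ergodicity theorem [5, Theorem 3] assumes a continuous noise density and an implicit smallness condition on the variance. Its prefactor is not explicit, and in the worst case it covers only the unaccelerated stepsizes $\tau\mu=O(\kappa^{-2})$. We ask the following question.

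*How small must the noise be for SAPD to forget its initialization at the accelerated rate?*

One might expect that no smallness is needed. Additive noise cancels between two coupled runs, and simultaneous SGDA with $\tau\mu\le\kappa^{-2}$ contracts at every noise level. The known quantitative results point the same way. They cover simultaneous Langevin descent ascent [4], primal-dual Langevin algorithms with bilinear coupling [3], and SAPD on quadratics [9]. Vlatakis-Gkaragkounis et al. [13] prove geometric ergodicity of SGDA and stochastic extragradient through drift and minorization conditions, which do not provide dimension-free rates. We know of no earlier dimension-free mixing bound, or mixing lower bound, for SAPD with non-bilinear coupling. The closest negative result we know is the instability of Nesterov's method due to Attia and Koren [1]. We share their idea of letting the Hessian vary between successive query points, although their example is deterministic and relies on momentum.

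**Contributions.**

- In Theorem 2, we prove dimension-free Wasserstein convergence at the accelerated rate below an explicit noise level. For sub-Gaussian noise no density is needed. For isotropic Gaussian noise and small stepsizes, an entropy argument raises the admissible level.
- In Theorem 3, we show that the level for isotropic Gaussian noise is optimal up to absolute constants, for every admissible stepsize. Above it, we construct SCSC functions on which SAPD mixes exponentially slowly. If two coordinates are noiseless, SAPD has several invariant measures on the same functions.
- In Corollary 4, we give the consequences for the averaged iterates used in [5].

All results also cover alternating SGDA, the case of zero momentum.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\mathcal L$ for the law of a random vector and $W_1$ for the 1-Wasserstein distance. We set $d=d_x+d_y$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$.

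## 2 Preliminaries and Background

Let $\mu_x,\mu_y$ be the moduli of strong convexity and concavity. We rescale $x$ by $\sqrt{\mu_x}$ and $y$ by $\sqrt{\mu_y}$, and move the saddle point to the origin. The stepsizes $\tau=\frac{1-\theta}{\mu_x\theta}$ and $\sigma=\frac{1-\theta}{\mu_y\theta}$ of [5, 14] then both become $h=(1-\theta)/\theta$, where $\theta$ is the momentum parameter.

**Assumption 1.** The function $f$ is $C^2$, with $\nabla f(0)=0$, $\nabla^2_{xx}f\succeq I$, $\nabla^2_{yy}f\preceq-I$ and $\|\nabla^2f\|\le\kappa$. Its Hessian is $\rho$-Lipschitz in the spectral norm.

**Assumption 2.** The errors $w_k=(w_k^x,w_k^y)$ are i.i.d. and centered, and $\mathbb E\exp(|w_k|^2/(4\delta^2))\le2$.

We call the noise *isotropic* if $w_k\sim N(0,\delta^2I_d/d)$. Isotropic noise satisfies Assumption 2.

**SAPD algorithm.** Writing the primal step first, the iterations are

$$\begin{aligned}
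x_{k+1}&=x_k-h\big(\nabla_xf(x_k,y_k)+w_k^x\big),\\
s_{k+1}&=h\big(\nabla_yf(x_{k+1},y_k)+w_k^y\big),\\
y_{k+1}&=y_k+(1+\theta)s_{k+1}-\theta s_k.
\end{aligned}\tag{2}$$

Our $y_k$ is the $y_{k+1}$ of [5]. Throughout, we allow any $h>0$ and $\theta\in[0,1]$ with

$$\varepsilon\triangleq h\kappa\le c_0,\qquad(1-\theta)h\kappa^2\le c_0,\tag{3}$$

where $c_0\le1/20$ is a sufficiently small absolute constant. When $h=(1-\theta)/\theta$, the second condition follows from the first, so the accelerated choice $h\asymp1/\kappa$ is admissible. When $\theta=0$, we obtain alternating SGDA with $h\le c_0/\kappa^2$.

**SAPD iterates as a Markov chain.** The algorithm reuses its last stochastic dual gradient, so we include that gradient in the state. The process $\xi_k=(x_k,y_k,s_k)$ is a time-homogeneous Feller chain. We write $z_k=(x_k,y_k)$, and $\xi_0$ is deterministic unless stated otherwise.

## 3 The Noise Threshold for SAPD

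We first record what holds at every noise level. Up to constants, this is the mean-square guarantee of [14].

**Proposition 1.** *Under Assumptions 1 and 2, SAPD has an invariant probability measure, and*

$$\mathbb E|\xi_k|^2\le Ce^{-chk}|\xi_0|^2+Ch\delta^2.$$

Mixing inside this neighborhood of radius $\delta\sqrt h$ is governed by the smaller length

$$\Delta\triangleq h\delta\min\{1,\kappa\sqrt h\}.$$

When $\mu_x=\mu_y=\mu$, the product $\rho\Delta$ equals the ratio $\delta/\delta_c$ in the original units of the abstract.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Suppose that either*

*(i) $\rho h\delta\le c$, or*

*(ii) the noise is isotropic and $\rho\Delta\le c$.*

*Then SAPD has a unique invariant probability measure $\pi_*$, and for all $\xi_0$ and $k$,*

$$W_1(\mathcal L(\xi_k),\pi_*)\le C\big(|\xi_0|+\delta\sqrt h\big)e^{-chk}.$$

For a fixed problem and noise law, (i) holds for all sufficiently small $h$. The next result shows that a condition on the noise is nevertheless necessary at every stepsize.

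**Theorem 3.** *There are absolute constants $C,C_*\ge1$ with the following property. Let $\kappa\ge2400$, let $h,\theta$ satisfy (3), and suppose $\rho\Delta\ge C$. For every $d_x=d_y\ge2$ there is an even $C^\infty$ function $f$ satisfying Assumption 1, with bounded derivatives of each order $\ge2$, for which the following hold.*

*(a) Let the noise be isotropic, let $d\ge h^{-2C_*}$, and set $T=\exp(h^{C_*}d)$. The invariant measure $\pi_*$ is unique and symmetric about $0$. However, there is an initialization with $s_0=0$ and $|\xi_0|\le\Delta$ such that, with probability at least $1-1/T$, the last coordinate of $y_k$ is positive for all $k\le T$ and at least $c\Delta$ for all $h^{-2}\le k\le T$. In particular,*

$$W_1(\mathcal L(\xi_k),\pi_*)\ge c\Delta\qquad\text{for }h^{-2}\le k\le T.$$

*(b) Let $d\ge C/(h\kappa)^2$, and modify the isotropic noise by setting the last coordinates of $w_k^x$ and $w_k^y$ to zero. Then SAPD has two invariant probability measures whose means are at least $c\Delta$ apart.*

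For $h\asymp1/\kappa$, part (b) holds in a dimension independent of $\kappa$. For $h\ge c\kappa^{-2}$, conditions (i) and (ii) agree up to constants, so in that range the threshold is also sharp over all noise laws in Assumption 2.

The mechanism is as follows. In the usual contraction argument, the mixed derivatives $\nabla^2_{xy}f$ of the two players cancel. SAPD evaluates them at different points, $(x_k,y_k)$ and $(x_{k+1},y_k)$. In high dimension, noise can keep these two points in two fixed regions at distance of order $\Delta$. When $\rho\Delta$ is large, a mixed derivative can have opposite signs on the two regions. One pair of coordinates then plays a coordination game, which has two stable equilibria, even though $f$ is SCSC everywhere.

We finally consider the averages $\tilde\xi_k=\frac1k\sum_{i<k}\xi_i$. Their mean approaches the stationary mean $\pi_*(\xi)$ at rate $O(1/k)$ by [5, Theorem 6]. The threshold governs the size of the hidden constant.

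**Corollary 4.** *Under the premise of Theorem 2,*

$$|\mathbb E\tilde\xi_k-\pi_*(\xi)|\le\frac{C(|\xi_0|+\delta\sqrt h)}{hk}.$$

*In the setting of Theorem 3(a), the stationary mean is exactly the saddle point, but $|\mathbb E\tilde\xi_k|\ge c\Delta$ for $3h^{-2}\le k\le T$.*

## 4 Conclusion

For isotropic noise, SAPD has a dimension-free mixing guarantee when $\rho\Delta$ is small, and none when it is large. The guarantee holds at accelerated stepsizes, and its failure does not require momentum. We have not optimized the constants, and our sub-Gaussian assumption is stronger than the four moments assumed in [5]. For general noise laws and $h\ll\kappa^{-2}$, our sufficient and necessary noise levels differ by the factor $\kappa\sqrt h$, and we leave that case open.

## 5 Appendix

A superscript $+$ denotes the next iterate. We put $a=x-x^+$ and $p=y-\theta s$, so that $p^+=p+s^+$. None of the constants below deteriorates when $c_0$ is decreased.

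### 5.1 Proof of Proposition 1

The next lemma recasts the energy argument of [7, 14] so that it applies both to the iterates and to their derivatives.

**Lemma 5.** *Let $\xi=(x,y,s)$ and $\xi^+$ satisfy the last equation of (2), and let $z=(x,y)$. Suppose that vectors $r,r^+$ and numbers $e_1\in\mathbb R$, $e_2\ge0$ satisfy*

$$\langle a,x^+\rangle-\langle s^+,y\rangle\ge\tfrac h2|z|^2-\tfrac\varepsilon2|a|^2-e_1,\tag{4}$$

$$|s+r|\le\varepsilon|z|,\qquad|s^+-s-r|\le\varepsilon|a|+e_2,\qquad|r^+|\le\varepsilon|y^+-y|+e_2.\tag{5}$$

*Define $\mathcal E(\xi,r)=|x|^2+|p|^2+\frac14|s|^2+16|r|^2$ and $D=|a|^2+|s|^2+|r|^2$. Then $|\xi|^2/12\le\mathcal E(\xi,r)\le35|\xi|^2$, and*

$$\mathcal E(\xi^+,r^+)\le\mathcal E(\xi,r)-\tfrac h2|\xi|^2-\tfrac14D+2e_1+57e_2^2.$$

*Proof.* The two-sided bound follows from $y=p+\theta s$ and $|r|\le|s|+\varepsilon|z|$. Put $q=s^+-s$. Then

$$\begin{aligned}
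|x^+|^2-|x|^2&=-2\langle a,x^+\rangle-|a|^2,\\
|p^+|^2-|p|^2&=2\langle s^+,y\rangle+|q|^2-|s|^2+2(1-\theta)\langle s^+,s\rangle.
\end{aligned}$$

Using (3), (5) and $|y^+-y|\le|s|+2|q|$, we have

$$\begin{aligned}
2(1-\theta)\langle s^+,s\rangle&\le|q|^2+3(1-\theta)|s|^2\le|q|^2+6|r|^2+6c_0h|z|^2,\\
|s^+|^2-|s|^2&\le|s|^2+2|q|^2,\\
|r^+|^2&\le3\varepsilon^2|s|^2+12\varepsilon^2|q|^2+3e_2^2.
\end{aligned}$$

By (4) and $\varepsilon\le c_0\le1/20$, the increment of $\mathcal E$ is therefore at most

$$-0.7h|z|^2-0.95|a|^2-0.63|s|^2-10|r|^2+3|q|^2+2e_1+48e_2^2.$$

Since $|q|^2\le3(|r|^2+\varepsilon^2|a|^2+e_2^2)$, this is at most $-\frac h2|z|^2-\frac12D+2e_1+57e_2^2$. Finally, $\frac14D\ge\frac h2|s|^2$. ∎

We apply the lemma to (2) with $r=h\nabla_yf(z)-s$, and write $\mathcal V(\xi)=\mathcal E(\xi,r)$. The inequalities (5) hold with $e_2=h|w^y|$. Assumption 1 gives

$$\begin{aligned}
\langle\nabla_xf(x,y),x^+\rangle&\ge f(x^+,y)-f(0,y)+\tfrac12|x|^2-\tfrac\kappa2|a|^2,\\
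-\langle\nabla_yf(x^+,y),y\rangle&\ge f(x^+,0)-f(x^+,y)+\tfrac12|y|^2.
\end{aligned}$$

Since $f(x^+,0)\ge f(0,0)\ge f(0,y)$, (4) holds with $e_1=h\langle\tilde w,z\rangle+h\langle w^x,a\rangle$, where $\tilde w=(-w^x,w^y)$. Young's inequality then gives, for every value of $w$,

$$\mathcal V(\xi^+)\le\mathcal V(\xi)-\tfrac h2|\xi|^2-\tfrac18D+2h\langle\tilde w,z\rangle+57h^2|w|^2.\tag{6}$$

Assumption 2 implies $\mathbb Ee^{\langle u,w\rangle}\le e^{C\delta^2|u|^2}$ for all $u$, and $\mathbb Ee^{\alpha|w|^2}\le e^{C\alpha\delta^2}$ for $0\le\alpha\le1/(4\delta^2)$ [12, Section 2.5]. Let $\lambda_0=c/(h\delta^2)$ with $c$ small. By (6) and Cauchy-Schwarz, for $0<\lambda\le\lambda_0$,

$$\mathbb E\exp\Big(\lambda\mathcal V(\xi^+)+\tfrac\lambda8(D+h^2|w|^2)\Big)\le\exp\big(\lambda e^{-c_1h}\mathcal V(\xi)+C\lambda h^2\delta^2\big),\tag{7}$$

where $c_1>0$ is absolute. Estimates of this kind for SAPD appear in [9]. Iterating (7), with $\mathcal V_k=\mathcal V(\xi_k)$, yields

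$$\mathbb Ee^{\lambda\mathcal V_k}\le\exp\big(\lambda e^{-c_1hk}\mathcal V_0+C\lambda h\delta^2\min\{1,hk\}\big).\tag{8}$$

Jensen's inequality gives the mean-square bound. The laws of $\xi_k$ are thus tight, and by the Krylov-Bogoliubov theorem every weak limit of their Cesàro averages is invariant. This proves Proposition 1. ∎

Every invariant probability measure $\pi$ also satisfies

$$\pi(e^{\lambda_0\mathcal V})\le C.\tag{9}$$

To see this, apply invariance to $\min\{e^{\lambda_0\mathcal V},N\}$, let $k\to\infty$ using (8) and bounded convergence, and then let $N\to\infty$.

### 5.2 Proof of Theorem 2

We first show that isotropic noise makes the laws of the two query points much closer than the length $h\delta$ of a single step.

**Lemma 6.** *Let the noise be isotropic, let $n\ge1$ satisfy $nh\kappa^2\le c$, and put $\beta_k=W_1(\mathcal L(x_{k+1},y_k),\mathcal L(x_k,y_k))$. Then*

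$$\frac1n\sum_{k<n}\beta_k\le C\Big(\frac{h\delta}{\sqrt n}+\varepsilon|\xi_0|\Big).$$

*Proof.* Let $\mathsf H$ denote differential entropy and let $\varsigma^2=h^2\delta^2/d$. Suppose that $U\in\mathbb R^{d_x}$ has finite second moment and finite entropy, and that $N\sim N(0,\varsigma^2I)$ is independent of $U$. The entropy power inequality [11], [6, Section 17.7] states that

$$e^{2\mathsf H(U+N)/d_x}\ge e^{2\mathsf H(U)/d_x}+2\pi e\varsigma^2.\tag{10}$$

We also use the heat-flow estimate, in the manner of [10],

$$W_1(\mathcal L(U+N),\mathcal L(U))\le\varsigma\sqrt{\mathsf H(U+N)-\mathsf H(U)}.\tag{11}$$

To prove it, let $g_t$ be the density of $U+N(0,tI)$ and $I_t$ its Fisher information. For 1-Lipschitz $\phi$, we have $|\frac d{dt}\int\phi g_t|=\frac12|\int\langle\nabla\phi,\nabla g_t\rangle|\le\frac12\sqrt{I_t}$. Integrate over $t\in(0,\varsigma^2)$, and use Cauchy-Schwarz and de Bruijn's identity $\frac d{dt}\mathsf H(g_t)=I_t/2$.

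By Jensen's inequality, (10) and (11) extend to conditional entropies when $N$ is independent of $U$ and the conditioning variables jointly. The left side of (11) is then the mean distance between the conditional laws.

Let $\bar\xi_k$ be the noiseless trajectory from $\xi_0$, and let $m_k=\max_{j\le k}(\mathbb E|z_j-\bar z_j|^2)^{1/2}$. Summing the recursions for $x$ and $p$, and using $y=p+\theta s$, gives $m_k\le Ck\varepsilon m_k+Ch\delta\sqrt k$. Since $n\varepsilon\le c$,

$$\mathbb E|x_k-\bar x_k|^2\le Ck\varsigma^2d\qquad(k\le n).\tag{12}$$

Let $\mathcal G_k$ be the $\sigma$-algebra generated by $s_1,\dots,s_k$. It determines $y_k$. For $k\ge1$ define

$$\hat x_k=x_k-h\nabla_xf(x_k,y_k),\qquad A_k=\mathsf H(x_k\mid\mathcal G_{k-1}),\qquad B_k=\mathsf H(\hat x_k\mid\mathcal G_k).$$

Given $\mathcal G_{k-1}$ and $x_k$, the vector $s_k$ is Gaussian with mean $h\nabla_yf(x_k,y_{k-1})$ and covariance $\varsigma^2I$. Compare it in relative entropy with the Gaussian obtained by replacing $x_k$ by $\bar x_k$. By (12), the conditional mutual information of $x_k$ and $s_k$ is at most

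$$\frac{\varepsilon^2\,\mathbb E|x_k-\bar x_k|^2}{2\varsigma^2}\le C\varepsilon^2nd.$$

Given $\mathcal G_k$, the map $x_k\mapsto\hat x_k$ is a diffeomorphism with Jacobian determinant at least $(1-\varepsilon)^{d_x}$. Hence

$$B_k\ge A_k-\alpha,\qquad\alpha\triangleq Cd(\varepsilon^2n+\varepsilon)\le Cd/n.$$

Now $x_{k+1}=\hat x_k-hw_k^x$ and $A_1=\frac{d_x}2\log(2\pi e\varsigma^2)$. Induction with (10) gives the lower bound below. Comparison with the density of $N(\bar x_k,k\varsigma^2I)$, together with (12), gives the upper bound:

$$-k\alpha\le A_k-\tfrac{d_x}2\log(2\pi ek\varsigma^2)\le Cd.$$

The nonnegative gains $J_k=A_{k+1}-B_k$ therefore satisfy

$$\sum_{j\le k<j'}J_k\le A_{j'}-A_j+n\alpha\le Cd\qquad\text{for }1\le j<j'\le\min\{2j,n\}.$$

Applying Cauchy-Schwarz on dyadic blocks gives $\sum_{1\le k<n}\sqrt{J_k}\le C\sqrt{dn}$.

By (11), $\beta_k\le\varsigma\sqrt{J_k}+\varepsilon\mathbb E|z_k|$ for $k\ge1$. Directly, $\beta_0\le h\delta+\varepsilon|z_0|$. Proposition 1 gives $\mathbb E|z_k|\le C(|\xi_0|+\delta\sqrt h)$, and $\varepsilon\delta\sqrt h\le h\delta/\sqrt n$. Summing over $k$ proves the lemma. ∎

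**The derivative process.** Dots denote derivatives with respect to $\xi_0$ in a fixed direction $\dot\xi_0$, with the noise held fixed. Let $H,H',H^+$ be the Hessians at $(x,y)$, $(x^+,y)$ and $(x^+,y^+)$. Put

$$M=H'_{yx}-H_{yx},\qquad\omega=\|H'-H\|+\|H^+-H'\|\le4\kappa.$$

We apply Lemma 5 to the dotted variables, with $\dot r=h(H_{yx}\dot x+H_{yy}\dot y)-\dot s$. We have

$$\langle\dot a,\dot x^+\rangle-\langle\dot s^+,\dot y\rangle=h\langle H_{xx}\dot x,\dot x^+\rangle-h\langle H'_{yy}\dot y,\dot y\rangle-h\langle M\dot x^+,\dot y\rangle.$$

Polarization gives $2\langle H_{xx}\dot x,\dot x^+\rangle\ge|\dot x|^2-\kappa|\dot a|^2$. Thus (4) holds with $e_1=h\langle M\dot x^+,\dot y\rangle$. With a subscript $y$ denoting the dual block row,

$$\begin{aligned}
\dot s^+-\dot s-\dot r&=h(H'-H)_y\,\dot z-hH'_{yx}\dot a,\\
\dot r^+&=h(H^+-H')_y\,(\dot x^+,\dot y)+hH^+_{yy}(\dot y^+-\dot y).
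\end{aligned}$$

Since $|(\dot x^+,\dot y)|\le2|\dot z|$, (5) holds with $e_2=2h\omega|\dot z|$. Consequently $Q\triangleq\mathcal E(\dot\xi,\dot r)\asymp|\dot\xi|^2$ satisfies

$$Q^+\le(1-ch)Q+2h\langle M\dot x^+,\dot y\rangle+Ch^2\omega^2Q.\tag{13}$$

In particular, $Q^+\le(1+C\varepsilon)Q$ for every value of the noise.

Following [8], we weight the derivative by an exponential of the Lyapunov function. Let $\lambda=\eta/(h\delta^2)$, where $\eta$ is a small absolute constant to be chosen, and put $\Psi_k=(Q_ke^{\lambda\mathcal V_k})^{1/2}$. We claim that there is an $n\ge1$ with $n\varepsilon\le1$ such that, for all $\xi_0$ and $\dot\xi_0$,

$$\mathbb E\Psi_n\le e^{-cnh}\Psi_0.\tag{14}$$

In the two cases below, $c$ and $C$ do not depend on $\eta$.

**Case (i): $\rho h\delta\le\eta$.** Since $\|M\|\le\omega$, (13) and Young's inequality give $Q^+\le Q\exp(-ch+Ch\omega^2)$. By (5) for the undotted variables,

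$$\omega^2\le\rho^2(|a|+|y^+-y|)^2\le C\rho^2(D+h^2|w|^2).$$

For small $\eta$ we have $Ch\rho^2\le\lambda/8$. Then (7) yields $\mathbb E\Psi_1^2\le e^{-ch+C\eta h}\Psi_0^2$, which proves (14) with $n=1$.

**Case (ii): isotropic noise and $\rho\Delta\le\eta^2$.** If $h\kappa^2>\eta$, then $\rho h\delta\le\eta$ and case (i) applies. Otherwise, take $n=\lfloor\eta/(h\kappa^2)\rfloor$. Then $n\varepsilon\le\eta$, so $Q_k\le CQ_0$ for $k\le n$.

Define the deterministic vectors $b_0=\dot y_0$ and $b_k=\dot p_0$ for $k\ge1$. Summing the dotted recursions gives

$$|\dot x_{k+1}-\dot x_0|+|\dot y_k-b_k|\le Cn\varepsilon|\dot\xi_0|\qquad(k<n).$$

Replacing $2h\langle M_k\dot x_{k+1},\dot y_k\rangle$ by $2h\langle M_k\dot x_0,b_k\rangle$ in (13) thus costs at most $Ch\kappa n\varepsilon Q_0\le Ch\eta Q_0$. The last term of (13) obeys the same bound. Since $\|\mathbb EM_k\|\le\rho\beta_k$,

$$\mathbb EQ_{k+1}\le(1-ch)\mathbb EQ_k+Ch(\eta+\rho\beta_k)Q_0.$$

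Here $\Delta=\delta\kappa h^{3/2}$, so Lemma 6 gives

$$\frac\rho n\sum_{k<n}\beta_k\le C\rho\Delta\Big(\eta^{-1/2}+\frac{|\xi_0|}{\delta\sqrt h}\Big)\le C\eta(1+\lambda\mathcal V_0).$$

Using $nh\le1$ and (8), we obtain

$$\mathbb EQ_n\le Q_0\,e^{nh(-c+C\eta+C\eta\lambda\mathcal V_0)},\qquad\mathbb Ee^{\lambda\mathcal V_n}\le e^{\lambda\mathcal V_0}e^{nh(-c\lambda\mathcal V_0+C\eta)}.$$

For small $\eta$, Cauchy-Schwarz proves (14).

**From derivatives to distributions.** Iterate (14) by the Markov property of $(\xi_k,\dot\xi_k)$, and use $Q^+\le(1+C\varepsilon)Q$ on the last incomplete block. This gives

$$\mathbb E|\dot\xi_k|\le Ce^{-chk}e^{\lambda\mathcal V_0/2}|\dot\xi_0|.$$

Run two copies with the same noise, and integrate along the segment joining their initial states. For small $\eta$,

$$\begin{aligned}
\mathbb E|\xi_k-\xi'_k|&\le Ce^{-chk}|\xi_0-\xi_0'|\,e^{C\lambda(\mathcal V_0+\mathcal V_0')}\\
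&\le C\delta\sqrt h\,e^{-chk}\big(e^{\lambda_0\mathcal V_0}+e^{\lambda_0\mathcal V'_0}\big).
\end{aligned}\tag{15}$$

Let $\pi$ be any invariant probability measure and let $j=\lfloor k/2\rfloor$.

If $e^{-c_1hj}|\xi_0|^2\le h\delta^2$, then $\mathbb Ee^{\lambda_0\mathcal V_j}\le C$ by (8). Applying (15) from time $j$, together with (9), gives $W_1(\mathcal L(\xi_k),\pi)\le C\delta\sqrt h\,e^{-chk}$.

Otherwise $\delta\sqrt h\le e^{-c_1hj/2}|\xi_0|$. Proposition 1 and (9) then give

$$W_1(\mathcal L(\xi_k),\pi)\le\mathbb E|\xi_k|+\pi(|\xi|)\le Ce^{-chk}|\xi_0|.$$

The asserted bound thus holds for every invariant $\pi$, which also proves uniqueness. ∎

### 5.3 Proof of Theorem 3

Write $d_x=d_y=m+1$. The first $m$ coordinates of each player will separate the two query points. The last coordinates will carry the coordination game.

**A quadratic problem with separated queries.** Let $b=\kappa/2$ and

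$$f_0(X,Y)=|X|^2+b\langle X,Y\rangle-|Y|^2,\qquad X,Y\in\mathbb R^m.$$

Drive SAPD for $f_0$ by the first $m$ coordinates $w^X,w^Y$ of the isotropic errors $w^x,w^y$. The recursion is linear, and it is stable by (6). It therefore has a stationary centered Gaussian solution $\bar\xi_k=(\bar X_k,\bar Y_k,\bar s_k)$, whose $m$ coordinate processes are i.i.d. Define

$$R^2=\mathbb E(|\bar X_k|^2+|\bar Y_k|^2),\qquad S=\mathbb E\langle\bar X_k-\bar X_{k+1},\bar Y_k\rangle,\qquad\ell=S/R.$$

**Lemma 7.** *We have $R\asymp\delta\min\{\sqrt h,1/\kappa\}$ and $\varepsilon R^2/8\le S\le\varepsilon R^2$. Hence $\ell\asymp\Delta$ and $\ell\le R$.*

*Proof.* We drop bars and time indices, and write $[U,V]=\mathbb E\langle U,V\rangle$. Taking stationary expectations in (6) gives $hR^2+\mathbb ED\le Ch^2\delta^2$. Moreover,

$$h\nabla f_0(X,Y)=(a-hw^X,\ s+r),\qquad|\nabla f_0(X,Y)|^2=(4+b^2)(|X|^2+|Y|^2).$$

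These facts give the upper bound on $R$, and also $[s,s]\le Ch^2\delta^2$. The fresh noise is centered and independent of the current state, so

$$|S|=|[a,Y]|\le\varepsilon R^2,\qquad|[a,s]|+|[s^+,s]|\le C\varepsilon Rh\delta.\tag{16}$$

Stationarity of $\mathbb E|X|^2$ and of $\mathbb E|p|^2$, with $\mathbb E|w^X|^2\ge\delta^2/4$, gives

$$[a,X]=\tfrac12[a,a]\ge h^2\delta^2/8,\qquad[s^+,Y]=\theta[s^+,s]-\tfrac12[s^+,s^+].$$

The recursion gives $[a,X]-[s^+,Y]=h(2R^2+bS)$. Together with (16), these imply

$$h\delta^2/8\le(2+h\kappa^2)R^2+Ch\kappa R\delta,$$

and the lower bound on $R$ follows.

Stationarity of $[X,p]$ gives $[a,p]=[X^+,s^+]$. We thus have two expressions for $S=[a,Y]$:

$$S=h\big(2[X,Y]+b[Y,Y]\big)=h\big(b[X,X]-2[X^+,Y]\big)+\theta[a,s].$$

Adding them gives $2(1-h)S=\varepsilon R^2/2+\theta[a,s]$. The lower bound on $R$ implies $h\delta\le C\sqrt\varepsilon R$, so $|[a,s]|\le C\varepsilon^{3/2}R^2$. For small $c_0$, we conclude that $S\ge\varepsilon R^2/8$. ∎

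**The objective function.** The products $\langle\bar X_k,\bar Y_k\rangle$ and $\langle\bar X_{k+1},\bar Y_k\rangle$ have means $m_0+S/2$ and $m_0-S/2$, for some number $m_0$. Fix once and for all two smooth functions:

- $\psi:\mathbb R\to[-1,1]$, equal to $-1$ on $(-\infty,-\frac14]$ and to $1$ on $[\frac14,\infty)$;
- $\zeta:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,4]$ and to $0$ on $[9,\infty)$.

Define

$$\chi(X,Y)=\zeta\Big(\frac{|X|^2+|Y|^2}{R^2}\Big)\,\psi\Big(\frac{m_0-\langle X,Y\rangle}S\Big).$$

On the support of $\chi$, the first two derivatives of $\langle X,Y\rangle/S$ have norms at most $3/\ell$ and $1/\ell^2$. Hence the $j$-th derivative of $\chi$ has operator norm at most $C_j\ell^{-j}$, with $C_j$ depending only on $j$.

Let $\nu=c_2\ell$, with $c_2$ a small absolute constant. Write $x=(X,\nu u/32)$ and $y=(Y,\nu v/8)$, and set

$$f(x,y)=f_0(X,Y)+\nu^2\Big(\tfrac12u^2-\tfrac12v^2+\tfrac54\chi(X,Y)\tanh u\,\tanh v\Big).\tag{17}$$

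This function is even, so $\nabla f(0)=0$. The terms of its Hessian that differentiate $\chi$ have total norm at most $C\nu/\ell\le1$. The remaining terms form two diagonal blocks. One is $\nabla^2f_0$, which has moduli $2$ and norm $\sqrt{4+\kappa^2/4}$. The other acts on the last coordinates of $x$ and $y$. Since $|\tanh''|\le0.77$, it has norm at most $2330$, and its convexity and concavity moduli are at least $64(1-\frac54\cdot0.77)>2$.

For $j\ge3$, the $j$-th derivative of $f$ has norm at most $C_j\nu^{2-j}$. In particular the Hessian is $(C/\Delta)$-Lipschitz. Thus $f$ satisfies Assumption 1 when $\rho\Delta\ge C$.

**Good steps.** Run SAPD on $f$ from a state whose first $m$ coordinates in each of $x,y,s$ vanish. Call step $k$ *good* if

$$\chi(X_k,Y_k)=-1\quad\text{and}\quad\chi(X_{k+1},Y_k)=1.$$

Call it *typical* if both $(\bar X_k,\bar Y_k)$ and $(\bar X_{k+1},\bar Y_k)$ have squared norm at most $2R^2$ and inner product within $S/8$ of its mean. These quantities are sums of $m$ i.i.d. variables of sub-exponential norm at most $CR^2/m$. Bernstein's inequality [12, Theorem 2.8.1] and Lemma 7 give

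$$\mathbb P(\text{step }k\text{ is not typical})\le8e^{-c\varepsilon^2d}.\tag{18}$$

Similarly, $|\bar\xi_0|\le C\delta\sqrt h$ with probability at least $1-2e^{-cd}$.

Let $\xi_k^\circ$ consist of the first $m$ coordinates of $x_k,y_k,s_k$. The difference $\xi_k^\circ-\bar\xi_k$ follows the recursion for $f_0$ with gradient errors $w'$ of norm at most $C\nu^2/\ell$. Apply (6) with $2h|w'||z|\le\frac h4|z|^2+4h|w'|^2$. For small $c_2$, we get the pathwise bound

$$|\xi_k^\circ-\bar\xi_k|\le Ce^{-chk}|\bar\xi_0|+\ell/128.\tag{19}$$

Suppose that step $k$ is typical and the first term on the right of (19) is at most $\ell/128$. Both query points are then within $\ell/32$ of their stationary counterparts. Their norms are at most $2R$, and their inner products differ from the stationary ones by at most $S/16$. Since $\frac12-\frac18-\frac1{16}>\frac14$, the step is good.

**The last coordinates.** Write the last coordinate of $s$ as $\nu t/8$. From now on let $p=v-\theta t$ and $\gamma=64h\le1/750$. Then (2) gives

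$$\begin{aligned}
u^+&=u-16\gamma\big(u+\tfrac54\chi(X,Y)\operatorname{sech}^2u\,\tanh v+n_1\big),\\
t^+&=\gamma\big(-v+\tfrac54\chi(X^+,Y)\tanh u^+\operatorname{sech}^2v+n_2\big),\qquad p^+=p+t^+,
\end{aligned}$$

where $n_1=w^x_{m+1}/(32\nu)$ and $n_2=w^y_{m+1}/(8\nu)$. Define

$$\mathcal K=\{p>0,\ |u|\le2p,\ |t|\le p/100\},\qquad\Gamma=p+\tfrac5{64}u.$$

On $\mathcal K$ we have $\frac{27}{32}p\le\Gamma\le\frac{37}{32}p$ and $\min\{p,v\}\ge\Gamma/2$.

**Lemma 8.** *There is an absolute constant $\Gamma_*\in(0,1)$ with the following property. If $(u,v,t)\in\mathcal K$ and $|n_1|,|n_2|\le p/100$, then the next state is in $\mathcal K$ and $\Gamma^+\ge(1-10\gamma)\Gamma$. If, in addition, the step is good and $\Gamma\le\Gamma_*$, then $\Gamma^+\ge(1+\gamma/3)\Gamma$.*

*Proof.* Since $|v|\le1.01p$ and $|\chi|\le1$,

$$|u^+|\le(1-16\gamma)2p+16\gamma\cdot1.2725p\le2(1-5\gamma)p.$$

Also $|t^+|\le4\gamma p$ and $|u^+-u|\le53\gamma p$. Hence $p^+\ge(1-4\gamma)p$, and the next state lies in $\mathcal K$. Furthermore,

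$$|\Gamma^+-\Gamma|\le\big(4+\tfrac5{64}\cdot53\big)\gamma p\le10\gamma\Gamma.$$

On a good step, Taylor expansion gives

$$\frac{\Gamma^+-\Gamma}\gamma=\tfrac9{16}v+\tfrac54(u^+-u)+n_2-\tfrac54n_1+O(p^3)\ge0.44p-Cp^3.$$

This is at least $0.4p\ge\Gamma/3$ when $\Gamma_*$ is small enough. ∎

In both parts of the theorem we start from $v=\Gamma_*$, with all other coordinates zero. Then $|\xi_0|=\nu\Gamma_*/8\le\Delta$ for small $c_2$.

**Proof of (a).** The vector $(x_1,s_1,x_2,s_2)$ has an everywhere positive density, and $y_2=y_0-\theta s_0+s_1+(1+\theta)s_2$. The law of $\xi_2$ is therefore equivalent to Lebesgue measure from every initial state, and so is every invariant measure. Distinct ergodic invariant measures are mutually singular, so $\pi_*$ is unique. It is symmetric because $f$ is even and the noise is symmetric.

Since $\ell\ge c\delta h^{3/2}$, there is an integer $k_0\le Ch^{-1}\log(1/h)$ such that the first term in (19) is at most $\ell/128$ whenever $k\ge k_0$ and $|\bar\xi_0|\le C\delta\sqrt h$. Put

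$$\Gamma_{\min}=(1-10\gamma)^{k_0+1}\Gamma_*\ge h^C.$$

Consider the event that $|\bar\xi_0|\le C\delta\sqrt h$, that all steps up to $T$ are typical, and that $|n_1|,|n_2|\le\Gamma_{\min}/200$ at all these steps. Each $n_i$ is Gaussian with variance at most $C/(h^3d)$. By (18) and a union bound, the event fails with probability at most $CT\exp(-h^{C_1}d)$, for an absolute constant $C_1$. This is at most $1/T$ if $C_*=C_1+1$, $d\ge h^{-2C_*}$ and $c_0$ is small.

On this event, induction with Lemma 8 shows that the state stays in $\mathcal K$ and that $\Gamma_k\ge\Gamma_{\min}$ up to time $T$. Indeed, $\Gamma_k\ge(1-10\gamma)^k\Gamma_*$ for $k\le k_0$. All later steps are good, so

$$\Gamma_{k+1}\ge\min\{(1+\gamma/3)\Gamma_k,\ (1-10\gamma)\Gamma_*\}\qquad(k\ge k_0).$$

It follows that $\Gamma_k\ge\Gamma_*/2$ for $Ch^{-1}\log(1/h)\le k\le T$, and in particular for $h^{-2}\le k\le T$. The last coordinate of $y_k$ equals $\nu v_k/8\ge\nu\Gamma_k/16$, which proves the pathwise claim.

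For the Wasserstein bound, test against this coordinate clipped to $[-c\Delta,c\Delta]$. The test function is 1-Lipschitz and odd, so its mean under $\pi_*$ is zero. Its mean at time $k$ is at least $c\Delta(1-2/T)$.

**Proof of (b).** We use a logarithmic Lyapunov function, as in the theory of stochastic persistence [2]. Now $n_1=n_2=0$, so the state stays in $\mathcal K$ forever. By Lemma 8, the increment of $\log\Gamma_k$ is always at least $-11\gamma$. It is at least $\gamma/4$ on good steps with $\Gamma_k\le\Gamma_*$. Put

$$q_N=\frac1N\sum_{k<N}\mathbb P(\text{step }k\text{ is not good, or }\Gamma_k>\Gamma_*).$$

Then

$$\mathbb E\log\Gamma_N\ge\log\Gamma_*+N\gamma\big(\tfrac14(1-q_N)-11q_N\big).$$

The left side is bounded above uniformly in $N$ by Proposition 1. Hence $\liminf q_N\ge1/45$. By (18) and (19), for $d\ge C/\varepsilon^2$,

$$\limsup_{k\to\infty}\mathbb P(\text{step }k\text{ is not good})\le8e^{-c\varepsilon^2d}\le1/90.$$

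Let $\pi_+$ be a weak limit of Cesàro averages of $\mathcal L(\xi_k)$. It is invariant. By the portmanteau theorem, it is supported where $(u,v,t)\in\overline{\mathcal K}$, and $\pi_+(\Gamma\ge\Gamma_*)\ge1/90$. Its mean exists by (9), and the last coordinate of $y$ has mean at least $\nu\Gamma_*/1440\ge c\Delta$. The reflection of $\pi_+$ through the origin is also invariant and has the opposite mean. ∎

### 5.4 Proof of Corollary 4

For the first claim, use $|\mathbb E\xi_i-\pi_*(\xi)|\le W_1(\mathcal L(\xi_i),\pi_*)$ and sum the bound of Theorem 2 over $i<k$.

For the second, let $3h^{-2}\le k\le T$. On the event of Theorem 3(a), the last $y$-coordinate of $\tilde\xi_k$ is at least $c\Delta$. By Cauchy-Schwarz and Proposition 1, the complementary event contributes at most $C\delta\sqrt{h/T}$ in absolute value to its expectation. Since $T\ge e^{1/h}$ and $\Delta\ge\delta h^{3/2}$, this contribution is at most $c\Delta/4$ for small $c_0$. ∎
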